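\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{Sequential Auctions with Two Budget-Constrained Bidders:\\
A Short Proof via Convex Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Devanur and Malec analyzed sequential first-price auctions of any
number of identical items between two completely informed bidders whose
values are large compared with their budgets. Their theorem says that a
canonical outcome is a subgame perfect equilibrium with non-increasing
prices. Apart from ties, one bidder buys her whole share before the other
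buys anything. Their proof is a joint induction on five properties. We give
a short, self-contained proof by computing a bidder's budget from the money
she has left at the end. These budgets obey one recursion, which preserves
convexity in the number of items, and the prices are their increments. As in
the original proof, an infinitesimal overbid is valued as a limit of real
overbids; we show that some such convention is needed. We also reprove
uniqueness under the authors' refinement, among pure equilibria and up to
rounds in which both bidders are indifferent.
\end{abstract}

\section{Introduction}

When items are sold one at a time to bidders with limited budgets, losing a
round has a benefit: the winner has less to spend afterwards. The value of
losing therefore depends on the price. This makes backward induction hard,
since each round has to be solved for a continuum of remaining budgets.

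\citet{HDM} carried out this induction for two agents and any number of
identical items. In their model information is complete, each round is a
first-price auction, and values are so large that an agent cares first about
the number of items and only then about money. They construct a
\emph{canonical outcome}, and their main theorem states that it is a subgame
perfect equilibrium. They prove it together with the following properties.
\begin{itemize}
\item Prices never rise from one round to the next.
\item Outside finitely many budget ratios, the ratio determines each agent's
share. One agent buys her entire share first, up to ties that affect neither
prices nor utilities.
\item An agent's utility increases with her own budget and does not increase
with her opponent's. It is continuous away from those ratios.
\end{itemize}
They also show that a trembling-hand refinement selects this equilibrium.

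We give a short proof of the theorem and of all these properties, for every
number of items and every budget ratio. No result of the original paper is
used. The proof also yields a recursion for the prices and an explicit range
of ratios on which they are constant. Two points in the statements need care.

\paragraph{Infinitesimal Overbids}
The model has a bid $b+$ just above each amount $b$. \citet{HDM} describe it
both as infinitesimally larger than $b$ and as costing $b$. These
descriptions disagree where the continuation utility jumps. Their equilibrium
proof (Section A.2.3) evaluates overbids at prices strictly above $b$, and we
make that reading explicit. If $b+$ is always available and always costs
exactly $b$, the theorem is false already for two items
(Section~\ref{sec:canonical}).

\paragraph{Uniqueness}
As in their Appendix B, we consider pure bids and apply the refinement round
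by round. It determines all bids, except for who takes the item in a round
where both agents are indifferent.

\subsection{Related Work}

The closest work is \citet{HDM}, and we know of no other proof of their
theorem. The model, the canonical outcome, the refinement and the properties
above are theirs. They take critical prices from the two-item analysis of
\citet{PS}; see also \citet{BK}. Bids of the form $b+$ appear in \citet{PST}.
For two buyers without budgets, \citet{GS} prove that prices decline, and
\citet{ALV} prove it under a no-overbidding constraint.

Computing the budget needed to reach a goal is the standard approach to
zero-sum bidding games. It goes back to \citet{LLPSU}, and \citet{AMSTZ} use
it for races with discrete bids. We borrow this viewpoint, although our game
is not zero-sum. \citet{MKT} prove monotonicity of utilities in binary
general-sum bidding games. There the winner pays the loser and leftover money
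is worthless, so their theorem does not apply here.

\subsection{Techniques and Difficulties}

The difficulty is that the properties seem to depend on each other. Critical
prices exist because utilities are monotone. In the original proof,
monotonicity is derived from the order of sale, and the order of sale from
the absence of profitable deviations. The resulting joint induction takes
more than two dozen lemmas and compares deviations that last many rounds.

We avoid this cycle by writing down the utilities first. Let $X_{m,n}(y,r)$
be the budget with which the first buyer gets $m$ items and keeps $r$, when
her opponent has budget $y$ and gets $n$ items. We define these functions by
a recursion that does not mention the game. Both $y$ and $r$ stay fixed while
she buys, so her prices are the increments of the single sequence
$m\mapsto X_{m,n}(y,r)$. Declining prices mean that this sequence is convex.
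One inequality, \eqref{eq:key} below, proves convexity and also shows that
the recursion has a solution. It then remains to check one round of bidding.

The two branches of the recursion are the two threats that \citet{HDM}
identify in their small examples. Their proof of declining prices also
compares play after a win with play after a loss; \eqref{eq:key} reduces such
a comparison to one step. Our treatment of the exceptional ratios, and the
dominance step in the uniqueness proof, follow theirs.

\paragraph{Organization}
Section~\ref{sec:prelim} defines the game and motivates the recursion.
Section~\ref{sec:general} states the results. Section~\ref{sec:proofs} proves
the main theorem and the properties in full, and Section~\ref{sec:end}
concludes. The refinement is treated in Appendix~\ref{app:unique}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem definition}
A \emph{state} consists of the number $k$ of unsold items and the budgets
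$B_1,B_2\ge0$. The opponent of agent $i$ is $-i$. Agent $i$'s utility is
$v_i$ for each item she wins, plus her final budget. Throughout, as in
\citet{HDM},
\[
v_1,v_2>2^k\max\{B_1,B_2\}.
\]
Every subgame inherits this condition. ``Increasing'' and ``decreasing'' are
meant strictly.

In each round the agents bid simultaneously. Agent $i$ may bid any
$b\in[0,B_i]$, or $b+$ if $0\le b<B_i$. Both bids have \emph{level} $b$. The
bid $b+$ beats $b$ and loses to all higher levels, and a fair coin decides
between equal bids. An agent who wins with $b$ takes the item and pays $b$.

The payoffs of a strategy profile are computed backwards from the last round.
A winning bid $b+$ is recorded as a sale at price $b$. It gives each agent
the limit, as $q\downarrow b$, of what she would get had the winning bid been
$q$ (the lower limit, if there is no limit). A profile is a \emph{subgame
perfect equilibrium} if in no subgame can an agent gain by changing her
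strategy. We write $f(b+)$ and $f(b-)$ for one-sided limits.

\paragraph{Equilibrium refinement}
Given the continuation payoffs, the current round is a one-shot game. A
random bid of agent $i$ is \emph{completely mixed} if its level has support
$[0,B_i]$. Convergence of bids refers to their levels, in distribution.

\begin{definition}[Semi-Trembling-Hand-Perfection]
A pure equilibrium of a one-round game is
\emph{semi-trembling-hand-perfect} if, for each agent, some sequence of
completely mixed bids converging to her opponent's bid admits best replies
converging to her own. A pure subgame perfect equilibrium is \emph{stable} if
its bids have this property after every history.
\end{definition}

\subsection{Warm-up: Few-item cases}

This subsection is motivation only. Suppose a \emph{leader} with budget $x$
buys $m$ items and keeps $r$. A \emph{follower} with budget $y$ then buys $n$
items at price $r$ each. The follower pushes the first price $p$ up until she
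no longer wants to win. If she did win, the leader would eventually keep some
amount $s$, and the follower would spend $p+(n-1)s$ in total. So either she
is indifferent, and $p+(n-1)s=nr$, or any lower price would earn her an extra
item, and $s=0$.

For $m=n=1$ we have $x=r+p=(y-p)+s$. Hence $p=\max\{r,(y-r)/2\}$ and
$r=\min\{x/2,\,2x-y\}$. With three items the same reasoning gives
\[
r=\min\{x/2,\ x-y/4,\ 3x-y\}\qquad\text{and}\qquad
r=\min\{x/3,\ 3x/4-y/2,\ 3x-3y\}
\]
for $(m,n)=(1,2)$ and $(2,1)$ respectively. These agree with Tables 1 and 2
of \citet{HDM}.

\section{General Case}\label{sec:general}

A state is \emph{empty} if $B_1=B_2=0$. It is a \emph{threshold} if
\[
B_1=a_1b,\quad B_2=a_2b,\quad a_1+a_2=k+1
\]
for some $b>0$ and positive integers $a_1,a_2$. All other states are
\emph{regular}.

The thresholds cut the range of $B_1/B_2$ into the intervals from
$k_1/(k_2+1)$ to $(k_1+1)/k_2$, where $k_1+k_2=k$. Split each interval at
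$(k_1+1)/(k_2+1)$. Call agent 1 the \emph{leader} in the lower part and agent
2 the leader in the upper part. At the splitting point either choice is
allowed. The other agent is the \emph{follower}, and $k_i$ is the
\emph{share} of agent $i$. We write $x,m$ for the leader's budget and share,
and $y,n$ for the follower's. Thus the regular states are those with $y>0$
and
\begin{equation}\label{eq:cone}
\frac{m\,y}{n+1}\le x\le\frac{(m+1)\,y}{n+1},\qquad m+n=k,
\end{equation}
where the first inequality is strict if $m\ge1$. For $k\ge1$, one share is
zero exactly when $B_i>kB_{-i}$ for some $i$. We call such a state
\emph{lopsided}.

\subsection{Canonical Outcome}\label{sec:canonical}

We recall the construction of \citet{HDM}. Let $U_i^{(k)}(B_i,B_{-i})$ be
agent $i$'s expected utility in the canonical outcome, starting from
$U_i^{(0)}=B_i$. In a state with $k\ge1$ items, her utilities from winning
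and from losing at price $q$ are
\[
W_i(q)=v_i+U_i^{(k-1)}(B_i-q,B_{-i}),\qquad
L_i(q)=U_i^{(k-1)}(B_i,B_{-i}-q).
\]
We will prove that $W_i$ is decreasing and $L_i$ is non-decreasing, so the
next definition makes sense.

\begin{definition}[Critical Prices]
The \emph{critical price} $c_i$ is the point of the interval
$[0,\min\{B_1,B_2\}]$ such that, within this interval, $W_i>L_i$ to its left
and $W_i<L_i$ to its right. Let $c=\min\{c_1,c_2\}$.
\end{definition}

\begin{quote}
\emph{Canonical Outcome:} If $B_i>kB_{-i}$, agent $i$ bids $B_{-i}+$ and her
opponent bids $B_{-i}$. In any other state, an agent with $c_i>c$ bids $c+$
and an agent with $c_i=c$ bids $c$.
\end{quote}
The first clause is the original base case together with the case set aside
in the footnote to Definition 6 of \citet{HDM}.

\paragraph{The role of the limit}
Take $k=2$ and $(B_1,B_2)=(1,2)$. Both canonical bids are $1$, and
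\[
W_2(1)=v_2+(v_2+1)/2>v_2+2=L_2(1).
\]
If $1+$ cost exactly $1$, agent 2 would gain by bidding it, so some
convention is needed. A reader who prefers exact payments may charge $b$ for
$b+$, but forbid $b+$ whenever paying $b$ leads to a threshold. By
Proposition~\ref{prop:util}, the remaining bids have the same one-round
payoffs as ours. The canonical bids are among them, so
Theorem~\ref{thm:main} holds for that game too.

\subsection{Properties of the Canonical Equilibrium}

All statements below concern the game of Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
For every $k$ and all budgets with $v_1,v_2>2^k\max\{B_1,B_2\}$, the
canonical outcome is well defined and is a subgame perfect equilibrium.
Whenever it prescribes a bid $b+$, paying exactly $b$ leads to a regular
state and gives the same utilities.
\end{theorem}

\begin{proposition}[Order of sale and prices]\label{prop:path}
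In the canonical outcome, prices are non-increasing. More precisely:
\begin{enumerate}
\item[(i)] At a threshold, both agents bid $b$ until one has spent her
budget. The other gets any remaining items for free.
\item[(ii)] In a regular state there are numbers $p_m\ge\dots\ge p_1\ge r$
such that, however the coins fall, the prices are
$p_m,\dots,p_1,r,\dots,r$. The leader gets $m$ items and keeps $r$. The
follower gets $n$ items at price $r$ each. Ties occur only at price $r$. If
they are resolved for the leader, she wins the first $m$ rounds.
\item[(iii)] In (ii), let $m,n\ge1$. If $x/y=(m+1)/(n+1)$, the agents tie
until one has her full share. Otherwise they tie from the time the price
reaches $r$ until the leader has $m$ items or the follower has $n-1$. All
prices equal $x/(m+1)$ whenever $y/x\le n/(m+1)+1/m$.
\end{enumerate}
\end{proposition}

Part (i) is the tie-breaking of Type I in \citet{HDM}, and part (iii) covers
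Types II-A and II-B.

\begin{proposition}[Utilities]\label{prop:util}
$U_i^{(k)}$ is increasing in $B_i$, non-increasing in $B_{-i}$, and
continuous at regular states. At a threshold it tends to $(a_i-1)v_i+B_i$
from the side where $B_i/B_{-i}$ is smaller, and to $a_iv_i$ from the other
side. Its value there lies strictly between these limits.
\end{proposition}

\subsection{Uniqueness of equilibrium}

\begin{proposition}\label{prop:unique}
The canonical equilibrium is stable. Every stable equilibrium prescribes the
canonical bids after every history, except that either agent may replace $c$
by $c+$ when both are indifferent between winning and losing at $c$. In
particular, all stable equilibria give the same utilities.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We first construct the functions $X_{m,n}$ and use them to define candidate
utilities. Neither step involves the game. We then show that the candidates
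are the canonical utilities.

\subsection{The Budget Recursion}

Let $D_n=\{(y,r):0\le(n+1)r\le y\}$. For $n\ge1$ and $(y,r)\in D_n$, let
$\Gamma$ be the polygonal path from $(r,r)$ through $(nr,0)$ to $(y,0)$. It
consists of the points $(p,s)$ with
\begin{equation}\label{eq:gamma}
0\le s\le r\le p\le y,\qquad
p+(n-1)s\ge nr,\ \text{ with equality if } s>0.
\end{equation}
Along $\Gamma$, $p$ never falls and $s$ never rises. Each of its points has
$(y-p,s)\in D_{n-1}$. This is clear if $s=0$, and otherwise
$y-p-(n-1)s=y-nr\ge r\ge s$.

Define $X_{m,n}$ on $D_n$ as follows. Put $X_{-1,n}=0$, $X_{0,n}(y,r)=r$, and
$X_{m,0}(y,r)=my+r$ for $m\ge0$. For $m,n\ge1$ put
\begin{equation}\label{eq:rec}
X_{m,n}(y,r)=X_{m-1,n}(y,r)+p=X_{m,n-1}(y-p,s),
\end{equation}
where $(p,s)\in\Gamma$ is chosen to satisfy the second equality.

\begin{lemma}\label{lem:X}
There is exactly one such point $(p,s)$. For all $m,n\ge0$, the following
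hold on $D_n$.
\begin{enumerate}
\item[(a)] The increments $p_m=X_{m,n}(y,r)-X_{m-1,n}(y,r)$ satisfy
$r=p_0\le p_1\le p_2\le\cdots$.
\item[(b)] $X_{m,n}(y,0)=my/(n+1)$ and $X_{m,n}((n+1)r,r)=(m+1)r$.
\item[(c)] $X_{m,n}$ is continuous, non-decreasing in $y$, and increasing in
$r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n=0$ the increments are $r,y,y,\dots$, and all claims are immediate. Let
$n\ge1$, assume the lemma for $n-1$, and use induction on $m$. Parts (b) and
(c) are trivial for $m=0$.

\emph{The solution, and part (a).}
Fix $(y,r)$ and write $X_m=X_{m,n}(y,r)$. For $\gamma=(p,s)\in\Gamma$ let
$A_m(\gamma)=X_{m,n-1}(y-p,s)$. We must solve
\[
A_m(\gamma)-p=X_{m-1}.
\]
By (c) for $n-1$, $A_m$ is continuous and non-increasing along $\Gamma$. The
left side is decreasing, because any move along $\Gamma$ raises $p$ or lowers
$s$. So there is at most one solution $\gamma_m$. For $m=0$ the starting
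point $\gamma_0=(r,r)$ is a solution.

Suppose $\gamma_0,\dots,\gamma_m$ exist and lie in this order along $\Gamma$,
possibly with repetitions. Then $A_m(\gamma_m)=X_m$. Also
$A_{m-1}(\gamma_m)\le X_{m-1}$, since the right side is
$A_{m-1}(\gamma_{m-1})$ if $m\ge1$, and both sides vanish if $m=0$. By (a)
for $n-1$,
\begin{equation}\label{eq:key}
A_{m+1}(\gamma_m)\ \ge\ 2A_m(\gamma_m)-A_{m-1}(\gamma_m)
\ \ge\ 2X_m-X_{m-1}\ =\ X_m+p_m.
\end{equation}
Thus $A_{m+1}(\gamma)-p$ is at least $X_m$ at $\gamma_m$. At the endpoint
$(y,0)$ it equals $-y\le X_m$, by (b) for $n-1$. Hence $\gamma_{m+1}$ exists
and lies at or after $\gamma_m$. In particular $p_{m+1}\ge p_m$.

\emph{Part (b).}
If $r=0$, the point $(y/(n+1),0)$ solves \eqref{eq:rec}. If $y=(n+1)r$, the
point $(r,r)$ does. These give the stated values.

\emph{Part (c).}
Conditions \eqref{eq:gamma} and \eqref{eq:rec} are preserved under limits.
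Their unique solution $(p,s)$ is locally bounded, so it is continuous in
$(y,r)$. Hence so is $X_{m,n}$.

Now let $y'\ge y$ and $r'\ge r$, with solution $(p',s')$. If $p'\ge p$, the
middle expression in \eqref{eq:rec} gives $X_{m,n}(y',r')\ge X_{m,n}(y,r)$,
strictly if $r'>r$. Suppose $p'<p$. If $s>0$, then
\[
(n-1)s'\ge nr'-p'>nr-p=(n-1)s.
\]
So in any case $s'>s$ or $s'=s=0$. Since $y'-p'>y-p$, the last expression in
\eqref{eq:rec} strictly increases, by (c) or by (b) for $n-1$ respectively.
\end{proof}

\subsection{Monotonicity and Continuity of Utilities}

By Lemma~\ref{lem:X}(b,c), for each $(x,y)$ in the closed cone
\eqref{eq:cone} there is a unique $r\in[0,y/(n+1)]$ with $x=X_{m,n}(y,r)$.
Call it the \emph{leftover}. It is continuous, increasing in $x$ and
non-increasing in $y$. It equals $0$ exactly when $x=my/(n+1)$, and $y/(n+1)$
exactly at the splitting ratio.

Define candidate utilities $V_i^{(k)}$ as follows.
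\begin{itemize}
\item In a regular state with leader $\ell$ and follower $f$,
\begin{equation}\label{eq:V}
V_\ell^{(k)}=mv_\ell+r,\qquad V_f^{(k)}=nv_f+y-nr.
\end{equation}
At the splitting ratio both agents keep $x/(m+1)=y/(n+1)$, so the choice of
leader does not matter. If $B_i>kB_{-i}$, the formulas for $X_{0,n}$ and
$X_{m,0}$ give
\begin{equation}\label{eq:lop}
V_i^{(k)}=kv_i+B_i-kB_{-i},\qquad V_{-i}^{(k)}=B_{-i}.
\end{equation}
\item At a threshold, $V_i^{(k)}$ is the expected payoff of the \emph{race}
in Proposition~\ref{prop:path}(i). Toss all $k$ coins in advance. Agent $i$
wins the race if at least $a_i$ of them favor her, and then she gets
$a_iv_i$. Otherwise she gets $(a_i-1)v_i$ plus at most $B_i$ in money.
\item In the empty state, $V_i^{(k)}=kv_i/2$.
\end{itemize}

\begin{lemma}\label{lem:V}
$V_i^{(k)}$ has all the properties listed in Proposition~\ref{prop:util}.
\end{lemma}

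\begin{proof}
Between thresholds, continuity and monotonicity follow from \eqref{eq:V} and
the properties of $r$. On both sides of a threshold $r$ tends to $0$. On the
side where $B_i/B_{-i}$ is larger, agent $i$ is the leader with share $a_i$.
On the other side she is the follower with share $a_i-1$. So \eqref{eq:V}
gives the two limits. Each agent wins the race with probability at least
$2^{-k}$, and $2^{-k}v_i>B_i$. Hence
\[
(a_i-1)v_i+B_i<V_i^{(k)}<a_iv_i,
\]
and monotonicity extends across thresholds. Along the axes, including the
empty state, it follows from \eqref{eq:lop}.
\end{proof}

\subsection{Subgame-Perfection of the Canonical Outcome}\label{sec:round}

\begin{proof}[Proof of Theorem~\ref{thm:main} and
Proposition~\ref{prop:util}]
We prove the theorem together with $U^{(k)}=V^{(k)}$, by induction on $k$.
Proposition~\ref{prop:util} is then Lemma~\ref{lem:V}. For $k=0$ both
utilities equal the budget.

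Let $k\ge1$. By Lemma~\ref{lem:V} for $k-1$, $W_i$ is decreasing and $L_i$ is
non-decreasing, so the canonical bids are defined. After the first round no
deviation earns more than $U_i^{(k-1)}$, and this bound passes to limits. It
therefore suffices to check deviations in the first round. Against a bid $c$,
agent $i$ can get
\[
L_i(c),\qquad \tfrac12\bigl(W_i(c)+L_i(c)\bigr),\qquad
\text{or at most } W_i(c+).
\]
Against $c+$ she gets at most $\max\{L_i(c+),W_i(c+)\}$. The option $W_i(c+)$
is absent if $c=B_i$. In the empty state there is no choice, and coins give
each agent $kv_i/2$. Three cases remain.

\medskip\noindent\textbf{Case 1: a lopsided state.}
Say $B_1>kB_2$. After either agent wins at a price $q\le B_2$, formula
\eqref{eq:lop} applies with $i=1$ and $k-1$ items. Winning thus brings one
more item than losing, so $W_i(q)>L_i(q)$ for both agents and $c=B_2$. A win
by agent 1 at $c$ leads to a regular state, so $W_1(c+)=W_1(c)$ and $c+$ is
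her best reply. Agent 2 cannot match it. The utilities are \eqref{eq:lop}.

\medskip\noindent\textbf{Case 2: a threshold.}
A sale at price $b$ leads to another threshold, or leaves the winner with no
money. So $W_i(b)$ and $L_i(b)$ are the expected payoffs of the race given
the first coin. That coin decides the race with probability at least
$2^{-(k-1)}$. Hence $W_i(b)-L_i(b)\ge2^{-(k-1)}v_i-B_i>0$.

Also $L_i(b)\ge(a_i-1)v_i+B_i$, by Lemma~\ref{lem:V} if $a_{-i}\ge2$ and by
\eqref{eq:lop} if $a_{-i}=1$. If $b<B_i$, Lemma~\ref{lem:V} gives
$W_i(b+)=(a_i-1)v_i+B_i-b$. Altogether,
\begin{equation}\label{eq:thr}
W_i(b+)<L_i(b)<W_i(b),
\end{equation}
where the first term is absent if $b=B_i$. So $c_1=c_2=b$, and $b$ is the
best reply to $b$. The utilities are those of the race.

\medskip\noindent\textbf{Case 3: a regular state with $m,n\ge1$.}
Say agent 1 leads, with leftover $r>0$, and let $(p,s)$ solve \eqref{eq:rec}.
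Then $p<x$, because $x-p=X_{m-1,n}(y,r)\ge r$. Also $p<y$, because otherwise
$x=X_{m,n-1}(0,0)=0$.

If agent 1 wins at $p$, then by \eqref{eq:rec} the new state is regular, with
shares $(m-1,n)$ and the same leftover $r$. Therefore
\begin{equation}\label{eq:win}
W_1(p)=W_1(p+)=mv_1+r,\qquad L_2(p)=L_2(p+)=nv_2+y-nr.
\end{equation}
If agent 2 wins at $p$, we use $x=X_{m,n-1}(y-p,s)$. For $s>0$ the new state
is regular, with shares $(m,n-1)$ and leftover $s$. For $s=0$ it is a
threshold with $(a_1,a_2)=(m,n)$. Either way, Lemma~\ref{lem:V} and
\eqref{eq:gamma} give
\begin{equation}\label{eq:lose}
L_1(p+)=mv_1+s\le W_1(p),\qquad
W_2(p+)=nv_2+y-p-(n-1)s\le L_2(p).
\end{equation}
If $s>0$, then $W_2$ is continuous at $p$ and the last inequality is an
equality. If $s=0$, then $W_2(p-)=(n+1)v_2>L_2(p)$. In both cases $c_2=p$.

If $s<r$, then $W_1(p+)>L_1(p+)$, so $c_1>p$ and the bids are $p+$ and $p$.
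If $s=r$, then $W_i(p)=L_i(p)$ for both agents, so $c_1=p$ and both bid $p$.
In either event the utilities are \eqref{eq:win}, which agrees with
\eqref{eq:V}. By \eqref{eq:win}, \eqref{eq:lose} and $L_i(p)\le L_i(p+)$, no
deviation earns more.
\end{proof}

\subsection{Winner Sequence and Declining Prices}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
In the empty state all prices are $0$. Part (i) follows from Cases 2 and 1.

For (ii), take the increments $p_j$ of Lemma~\ref{lem:X}(a), and describe a
regular state by $(m,n,y,r)$. By Cases 1 and 3, when $m\ge1$ the leader wins
or ties at price $p_m$, and her win leads to $(m-1,n,y,r)$. When $m=0$ the
follower buys the rest at price $r$. A tie occurs exactly when $m,n\ge1$ and
$(p,s)=(r,r)$. Then $p_m=\dots=p_0=r$ and $x=(m+1)r$. If the follower wins
the tie, the state becomes $(m,n-1,y-r,r)$. Its $m+1$ increments are at least
$r$ and still sum to $(m+1)r$, so they all equal $r$. This proves (ii).

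For (iii), let $d=y-(n+1)r\ge0$. Neither transition changes $d$, and $d=0$
exactly at the splitting ratio. Suppose $m,n\ge1$ and $p=r$, so that
$x=(m+1)r$. If $n\ge2$, then \eqref{eq:gamma} forces $s=r$. If $n=1$, then
$s=x-m(y-r)=r-md$. So such a round is tied unless $n=1$ and $d>0$.

Finally, we claim that $X_{m,n}(y,r)=(m+1)r$ whenever $n\ge1$, $(y,r)\in D_n$
and $md\le r$. This is trivial for $m=0$, and both transitions preserve
$md\le r$. By induction, \eqref{eq:rec} is solved by $(r,r)$ if $n\ge2$ and
by $(r,r-md)$ if $n=1$, which proves the claim. For $r=x/(m+1)$, the
condition $md\le r$ reads $y/x\le n/(m+1)+1/m$. In this range, which includes
the splitting ratio, the leftover and all prices therefore equal $x/(m+1)$.
\end{proof}

\section{Conclusion and future directions}\label{sec:end}

With two bidders and large values, the recursion \eqref{eq:rec} describes the
canonical equilibrium away from thresholds, and prices decline because it
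preserves convexity. The argument relies on one number, the leader's
leftover, determining what both agents keep. \citet{HDM} ask about more
bidders, smaller values and second-price rounds. It would be interesting to
know whether any of these settings has a similar parameter.

\appendix

\section{Semi-Trembling-Hand-Perfection}\label{app:unique}

We prove Proposition~\ref{prop:unique}. Case numbers refer to
Section~\ref{sec:round}. The empty state is trivial.

\subsection{The canonical bids are stable}

Fix an agent $i$. We may assume $B_i>0$, since otherwise she has only one
bid. Let $\mu(d,\epsilon)$ be the opponent's random bid that equals $d$ with
probability $1-\epsilon$ and is otherwise uniform on $[0,B_{-i}]$.

Suppose that $d\le c$, $d<B_i$, $W_i(d)>L_i(d)$, and $W_i$ is continuous at
$d$. Since $W_i$ has finitely many jumps, it is continuous on $[d,d+\delta]$
for small $\delta>0$. Against $d$, the bid $d+$ does better, by a fixed
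margin, than every bid at most $d$ and every bid above $d+\delta$. Payoffs
are bounded, so this remains true against $\mu(d,\epsilon)$ for small
$\epsilon$. On the bids from $d+$ to $d+\delta$, the payoff against
$\mu(d,\epsilon)$ is a continuous function of the level. Hence best replies
exist, and their levels lie in $[d,d+\delta]$.

\begin{itemize}
\item If agent $i$'s canonical bid is $c+$, apply this with $d=c$ and let
$\delta,\epsilon\to0$.
\item At a threshold, \eqref{eq:thr} makes $c$ the best reply to $c$ by a
fixed margin. It remains the best reply to $\mu(c,\epsilon)$ for small
$\epsilon$.
\item Otherwise $c>0$, and agent $i$ gets her canonical utility by losing. So
every bid of level below $c$ is a best reply to the opponent's canonical bid.
Choose $d<d+\delta<c$ and $\epsilon$ as above. Let the opponent use
$\mu(d,\epsilon)$ with probability $\delta$ and her canonical bid otherwise.
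The best replies to $\mu(d,\epsilon)$ are optimal against both components,
hence against the mixture. Now let $d\uparrow c$.
\end{itemize}

\subsection{Every stable equilibrium is canonical}

By induction on $k$, the continuation payoffs of a stable equilibrium are
canonical, so its first round is the game given by $W_i$ and $L_i$. The two
bids have the same level $q$, since otherwise the winner would lower hers.

\paragraph{The level is at most $c$.}
Suppose $q>c=c_i$. Compare any bid of agent $i$ of level $h>c$ with a bid $d$
such that $c<d<\min\{h,q\}$. If the higher bid loses, so does $d$, with the
same payoff. If it wins, it earns at most $W_i(h)<W_i(d)$. In that event $d$
earns either $W_i(d)$ or at least $L_i(d)>W_i(d)$. Against a completely mixed
bid this event has positive probability. So all best replies have level at
most $c$, and they cannot converge to $q$.

\paragraph{The level is at least $c$.}
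Suppose $q<c$. Then $W_i(q+)>L_i(q+)\ge L_i(q)$ for both agents. Each can get
arbitrarily close to $W_i(q+)$ by overbidding, so each must receive at least
$W_i(q+)$. This is possible only if both bid $q$ and $W_i(q)>W_i(q+)$ for
both. Thus either agent's win leads to a threshold:
\[
\frac{B_i-q}{B_{-i}}=\frac{e_i}{k-e_i}\qquad(i=1,2)
\]
for some integers $1\le e_i\le k-1$. By Proposition~\ref{prop:util},
\[
e_iv_i+B_i-q=W_i(q+)>L_i(q+)=(k-e_{-i})v_i,
\]
so $e_1+e_2\ge k$. The product of the two ratios is then at least $1$, which
forces $q=0$ and $e_1+e_2=k$. Hence each agent must receive at least
$e_iv_i+B_i$. But one of them expects at most $e_i$ items, and her expected
payment in the ensuing race is positive. This is a contradiction.

\paragraph{The bids at level $c$.}
In Case 1, and in Case 3 with $s<r$, agent 1 can get arbitrarily close to
$W_1(c)$ by overbidding, and losing at level $c$ gives her strictly less. She
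must therefore win for sure, so the bids are $c+$ and $c$. In Case 2,
\eqref{eq:thr} shows that $c$ is strictly better than $c+$ against both $c$
and $c+$, so both agents bid $c$. In Case 3 with $s=r$, both agents are
indifferent, and all bids of level $c$ give the canonical utilities. This
completes the induction. \qed

\end{document}
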